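\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{axiom}{Axiom}

\newcommand{\step}[1]{\overset{#1}{\rightsquigarrow}}
\newcommand{\TS}{\mathit{TS}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hyco}{\mathtt{hyco}}
\newcommand{\hycoF}{\mathtt{hycoF}}
\newcommand{\fei}{\mathtt{fei}}

\title{A Direct Proof that HyCo Is Sound\\ for $\forall^*\exists^*$ Safety Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{HyCo} framework of Correnson and Finkbeiner verifies a hyperproperty
$\forall^*\exists^*\psi$, for a safety relation $\psi$, through membership in a
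coinductive relation. Its published soundness proof builds an auxiliary transition
system, extracts a witness by functional choice and corecursion, and checks the witness
against a second coinductive relation that characterizes safety. In this paper, we prove
the same theorem without these constructions. The proof unfolds the coinductive relation
once and applies dependent choice once. It covers arbitrary labeled transition systems,
arbitrary safety relations, and every $\forall^*\exists^*$ prefix. We also show that its
two assumptions are necessary: over ZF the theorem is equivalent to dependent choice,
and a relation for which \textsc{HyCo} is sound on all systems must be a safety relation.
\end{abstract}

\section{Introduction}

Many requirements on reactive systems compare several infinite executions, and logics
such as HyperLTL~\cite{hyperltl} express them by quantifying over traces. For example,
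\emph{generalized noninterference} (cf.~\cite{coenen}) asks that the secret inputs of any
execution be consistent with the public outputs of any other:
\[
  \forall \tau_1\, \forall \tau_2\, \exists \tau_3\;
  \square\,(\mathit{hi}_{\tau_1} = \mathit{hi}_{\tau_3} \wedge
            \mathit{lo}_{\tau_2} = \mathit{lo}_{\tau_3}).
\]
The body of this formula is a safety relation, but verifying the formula means producing
an infinite trace $\tau_3$ for every choice of $\tau_1$ and $\tau_2$.

Correnson and Finkbeiner~\cite{hyco} reduce this task to reasoning about single steps.
Their coinductive relation $\hyco$ relates the states of the universally quantified
systems, the states of the existentially quantified systems, and the part of the
specification that remains to be satisfied. Their main theorem is its soundness: if
$\hyco$ relates the initial states and a safety relation $\psi$, then
$\forall^*\exists^*\psi$ holds.

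Their proof has two phases. The first generates a witness by executing an abstract
transition system of \emph{proof states}, each of which stores the remaining universal
trace and the remaining specification. A proof state does not record the events already
emitted. Safety, however, is a condition on exactly those events. A second phase
therefore recasts safety as another greatest fixed point, proves the two definitions
equivalent, and verifies the witness by coinduction.

In this paper, we keep the past instead. We work with the finite runs of the existential
systems that end in a configuration belonging to $\hyco$. One unfolding of $\hyco$ shows
both that such a run can be extended and that it has not violated $\psi$. The union of a
growing sequence of such runs is then a witness by the very definitions of a trace and of
safety, and the second phase disappears. The underlying idea is classical in the theory
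of infinite games; we discuss its sources in Section~\ref{sec:related}. Our contributions
are as follows.

\begin{enumerate}
  \item We give a short proof of the soundness theorem for safety relations, in its
  general $\forall^*\exists^*$ form \cite[Theorem~6.1]{hyco}. It needs no auxiliary lemma
  and uses dependent choice in place of the full axiom of choice
  (Section~\ref{sec:main}). The two $\forall\exists$ soundness theorems
  of~\cite{hyco} follow as special cases (Section~\ref{sec:inv}).

  \item We show that the theorem implies dependent choice over ZF, and that for every
  relation that is not a safety relation it fails on some systems
  (Section~\ref{sec:needed}).
\end{enumerate}

Our proofs are set-theoretic. Unlike the development of~\cite{hyco}, they have not been
mechanized.

\section{Preliminaries}

We use the definitions of~\cite{hyco}, written with tuples to keep the notation short.

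\subsection{Labeled Transition Systems}

A labeled transition system (LTS) $\TS = (\mathcal{S}, \E, \I, \to)$ has a set of states
$\mathcal{S}$, a set of events $\E$, an initial state $\I$, and transitions that are
either silent or labeled with an event. Both sets may have any cardinality. A \emph{step}
$s \step{e} s'$ consists of finitely many silent transitions followed by one transition
labeled $e$. A \emph{run} is a finite or infinite sequence
\[
  s_0 \step{e_0} s_1 \step{e_1} s_2 \cdots \qquad \text{with } s_0 = \I.
\]
A \emph{trace} is the sequence $e_0e_1\cdots \in \E^\omega$ of events of an infinite run.

These notions extend componentwise to a finite tuple $A$ of LTSs. Its states, its events,
and its initial state $\I_A$ are tuples, and $p \step{a} p'$ means that every component
takes the corresponding step. We write $\E_A$ for its set of events. We identify a tuple
of sequences of equal length with a sequence of tuples, so the traces of $A$ are exactly
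the tuples of traces of its components. The empty tuple has one state, one event, and one
step.

\subsection{Temporal Hyperproperties and Safety}

Throughout, $m, n \ge 0$, and we fix a tuple $A = (\TS_1, \ldots, \TS_m)$ of
\emph{universal} systems and a tuple $B = (\TS_{m+1}, \ldots, \TS_{m+n})$ of
\emph{existential} systems. Let $\Sigma \triangleq \E_A \times \E_B$. A \emph{trace
relation} is a set $\psi \subseteq \Sigma^\omega$. We abbreviate the formula
$\forall^{\TS_1} \cdots \forall^{\TS_m} \exists^{\TS_{m+1}} \cdots \exists^{\TS_{m+n}} \psi$
to $\forall^A \exists^B \psi$. It is \emph{valid}, written
$\models \forall^A \exists^B \psi$, if for every trace $\alpha$ of $A$ there is a trace
$\beta$ of $B$ with $(\alpha, \beta) \in \psi$.

\begin{definition}[Safety~\cite{alpern}]
  The \emph{safety closure} $|\psi|_{\mathit{safe}}$ is the set of all
  $w \in \Sigma^\omega$ such that every finite prefix of $w$ is a prefix of some element
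  of $\psi$. We call $\psi$ a \emph{safety relation} if
  $|\psi|_{\mathit{safe}} \subseteq \psi$.
\end{definition}

Following Brzozowski~\cite{brzozowski}, the \emph{derivative} of $\psi$ by a finite word
$u \in \Sigma^*$ is $\Delta_u(\psi) \triangleq \{\, w \mid uw \in \psi \,\}$. The empty
word leaves $\psi$ unchanged. For a letter $c \in \Sigma$, we have $u(cw) = (uc)w$, that
is,
\begin{equation}\label{eq:deriv}
  \Delta_c(\Delta_u(\psi)) = \Delta_{uc}(\psi).
\end{equation}

\subsection{Coinduction and Dependent Choice}

A monotone operator $F$ on the subsets of a set has a greatest fixed point $\nu.F$, which
contains every postfixed point $R \subseteq F(R)$. We work in Zermelo--Fraenkel set
theory (ZF) and, unless stated otherwise, assume the following axiom.

\begin{axiom}[Dependent Choice, DC]
  Let $\prec$ be a binary relation on a set $X$ such that for every $x \in X$ there is
  $y \in X$ with $x \prec y$. Then every $x_0 \in X$ starts an infinite sequence
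  $x_0 \prec x_1 \prec x_2 \prec \cdots$.
\end{axiom}

The functional choice principle used in~\cite{hyco} is, in set theory, the full axiom of
choice. If ZF is consistent, DC is strictly weaker~\cite[Chapter~8]{jech}.

\section{Hyperliveness, One Prefix at a Time}
\label{sec:main}

In this section, we recall the coinductive relation of~\cite{hyco} and prove that it is
sound.

\subsection{The Coinductive Relation}

Let $p$ range over states of $A$, $q$ over states of $B$, and $\chi$ over trace
relations. Define
\begin{align*}
  \hycoF(R) \triangleq \{\, (p, q, \chi) \mid {}
    & \forall\, p \step{a} p',\ \exists\, q \step{b} q', \\
    & \Delta_{(a,b)}(\chi) \ne \emptyset \,\wedge\,
      (p', q', \Delta_{(a,b)}(\chi)) \in R \,\}
\end{align*}
and $\hyco \triangleq \nu.\hycoF$. Here a quantifier over a step binds its event and its
target. This is the relation $\hyco^{m,n}$ of \cite[Section~6]{hyco}.

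\begin{theorem}[Soundness of $\hyco$]\label{thm:main}
  For all finite tuples $A, B$ of LTSs and every safety relation $\psi$,
  \[
    (\I_A, \I_B, \psi) \in \hyco \implies {} \models \forall^A \exists^B \psi.
  \]
\end{theorem}

\subsection{Soundness Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\alpha = a_0a_1\cdots$ be a trace of $A$, with run
  $p_0 \step{a_0} p_1 \step{a_1} \cdots$. For a finite run
  $\rho = (q_0 \step{b_0} \cdots \step{b_{k-1}} q_k)$ of $B$, put
  $u_\rho \triangleq (a_0, b_0) \cdots (a_{k-1}, b_{k-1})$, and call $\rho$ \emph{good}
  if
  \[
    (p_k,\, q_k,\, \Delta_{u_\rho}(\psi)) \in \hyco.
  \]
  The run of length $0$ is good by hypothesis. If $\rho$ is good, we apply
  $\hyco = \hycoF(\hyco)$ to the step $p_k \step{a_k} p_{k+1}$. By~\eqref{eq:deriv}, we
  obtain a step $q_k \step{b} q'$ such that
  \[
    \underbrace{\Delta_{u_\rho \cdot (a_k, b)}(\psi) \ne \emptyset}
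      _{\text{(i) so $u_\rho$ is a prefix of an element of $\psi$}}
    \qquad \text{and} \qquad
    \underbrace{(p_{k+1},\, q',\, \Delta_{u_\rho \cdot (a_k, b)}(\psi)) \in \hyco}
      _{\text{(ii) so $\rho$ has a good one-step extension}}.
  \]
  By (ii) and DC, there are good runs $\rho_0, \rho_1, \ldots$ of lengths $0, 1, \ldots$,
  each extending the previous one. Their union is an infinite run of $B$; let $\beta$ be
  its trace. The finite prefixes of $(\alpha, \beta)$ are the words $u_{\rho_k}$, so (i)
  gives $(\alpha, \beta) \in |\psi|_{\mathit{safe}} \subseteq \psi$.
\end{proof}

\begin{example}
  Let $A$ have the single transition $p \xrightarrow{a} p$. Let $B$ start in $q$ and have
  the transitions $q \xrightarrow{b} q$, $q \xrightarrow{b} r$, and
  $r \xrightarrow{c} r$. Take $\psi = \{ (a, b)^\omega \}$. The set $\{ (p, q, \psi) \}$
  is a postfixed point of $\hycoF$, so the finite runs that stay in $q$ are good, and
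  their union gives the witness $b^\omega$. The run $q \step{b} r$ has not yet violated
  $\psi$ either. It is not good, however, because its only continuation emits $c$.
  Membership in $\hyco$ is what keeps the construction away from such dead ends.
\end{example}

\section{From $\forall^*\exists^*$ Back to $\forall\exists$}
\label{sec:inv}

For $m = n = 1$, the relation $\hyco$ is the relation $\mathtt{fe}$ of~\cite{hyco}, and
Theorem~\ref{thm:main} is their Theorem~4.5. Their Theorem~3.1 concerns invariants
$\square\varphi = \varphi^\omega$, where $\varphi \subseteq \Sigma$, and the relation
\[
  \fei_\varphi \triangleq \nu R.\ \{\, (p, q) \mid
    \forall\, p \step{a} p',\ \exists\, q \step{b} q',\
    (a, b) \in \varphi \wedge (p', q') \in R \,\}.
\]
It does not need a witness construction of its own.

\begin{corollary}[Soundness of $\fei_\varphi$]
  If $(\I_A, \I_B) \in \fei_\varphi$, then $\models \forall^A \exists^B \square\varphi$.
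\end{corollary}
\begin{proof}
  Every letter of an infinite word occurs in a finite prefix, so $\varphi^\omega$ is a
  safety relation. For $c \in \varphi$, we have
  $\Delta_c(\varphi^\omega) = \varphi^\omega$, and this set contains $c^\omega$. Hence
  $\fei_\varphi \times \{ \varphi^\omega \}$ is a postfixed point of $\hycoF$, and
  Theorem~\ref{thm:main} applies.
\end{proof}

\section{Choice and Safety Are Both Needed}
\label{sec:needed}

Beyond unfolding definitions, the proof of Theorem~\ref{thm:main} appeals to DC and to
the safety of $\psi$. In this section, which the proof does not depend on, we recover
each assumption from soundness.

\subsection{Dependent Choice}

\begin{proposition}
  Over ZF, Theorem~\ref{thm:main} is equivalent to DC. This remains true if the theorem
  is restricted to $m = n = 1$ and $\psi = \Sigma^\omega$.
\end{proposition}
\begin{proof}
  We have derived the theorem from DC. Conversely, let $X$, $\prec$, and $x_0$ satisfy
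  the hypotheses of DC. Let $A$ have one state $p$ with a loop that emits an event. Let
  $B$ have states $X$, initial state $x_0$, a distinct event $\mathtt{out}(y)$ for each
  $y \in X$, and a transition $x \xrightarrow{\mathtt{out}(y)} y$ exactly when
  $x \prec y$. Every state of $B$ has a step, and every derivative of the safety relation
  $\Sigma^\omega$ is $\Sigma^\omega \ne \emptyset$. Thus
  $\{p\} \times X \times \{\Sigma^\omega\}$ is a postfixed point of $\hycoF$. As $A$ has
  a trace, the theorem provides a trace $\mathtt{out}(x_1)\,\mathtt{out}(x_2) \cdots$ of
  $B$, and then $x_0 \prec x_1 \prec x_2 \prec \cdots$.
\end{proof}

If the states and events of $B$ are countable, or more generally can be well-ordered, our
soundness proof works in ZF alone. It suffices to extend each good run by the least pair
$(b, q')$ that yields a good run. This places no restriction on $A$ or on the safety
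relation $\psi$.

\subsection{Safety}

\begin{proposition}
  Fix $m$, $n$, event sets $\E_1, \ldots, \E_{m+n}$, and a trace relation $\psi$. If
  $(\I_A, \I_B, \psi) \in \hyco$ implies $\models \forall^A \exists^B \psi$ for all LTSs
  with these event sets, then $\psi$ is a safety relation.
\end{proposition}
\begin{proof}
  Let $w = (\tau_1, \ldots, \tau_{m+n}) \in |\psi|_{\mathit{safe}}$. Let $\TS_i$ have
  states $\mathbb{N}$, initial state $0$, and the transitions
  $k \xrightarrow{\tau_i[k]} k + 1$, where $\tau_i[k]$ is the letter of $\tau_i$ at
  position $k$. Its only trace is $\tau_i$. Write $p_k$ and $q_k$ for the states of $A$
  and $B$ after $k$ steps, and $u_k$ for the prefix of $w$ of length $k$. Each
  $\Delta_{u_k}(\psi)$ is nonempty, so by~\eqref{eq:deriv} the set
  $\{\, (p_k, q_k, \Delta_{u_k}(\psi)) \mid k \in \mathbb{N} \,\}$ is a postfixed point
  of $\hycoF$. It contains $(\I_A, \I_B, \psi)$. Hence $\models \forall^A \exists^B \psi$,
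  which for these systems means $w \in \psi$.
\end{proof}

\section{Related Work and Discussion}
\label{sec:related}

\subsection{The Original Soundness Proof}

The relation $\hyco$ and Theorem~\ref{thm:main} are due to Correnson and
Finkbeiner~\cite{hyco}. They prove the $\forall\exists$ case and state the general case
without a separate proof. The argument closest to ours is their informal proof for
invariants (their Section~3.4), which already obtains the witness by repeated unfolding.
Our fact (ii) is the counterpart of their progress lemma.

The difference lies in what surrounds this unfolding. To construct the witness, their
proof introduces proof states, a proof-step relation, a choice function, a corecursive
function, and a lemma about its output (their Corollary~3.5 and Lemma~3.6). We take a
union of runs. To pass from invariants to safety relations, their proof adds the
coinductive relation $\mathtt{safe}$, its equivalence with the safety closure (their
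Lemma~4.3), and a coinduction showing that the witness satisfies it (in their
Theorem~4.5). In our proof, equation~\eqref{eq:deriv} replaces all three. The remaining
specification is always the derivative of the original $\psi$ by the whole history, so
the nonemptiness test in $\hycoF$ is already the test in the definition of safety.

The incremental rules and up-to techniques of~\cite{hyco} are ways of establishing
membership in $\hyco$, and they combine with our proof unchanged. Later work develops
coinductive proof systems for contract satisfaction~\cite{contracts} and for fair trace
inclusion~\cite{fair}. We are not aware of another proof of Theorem~\ref{thm:main} in the
literature.

\subsection{Games and Simulations for Hyperliveness}

Coenen et al.~\cite[Theorem~4]{coenen} replace existential quantifiers with a strategy.
Their soundness proof is very short, but its hypothesis already provides a strategy whose
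infinite outcomes satisfy the specification. Passing from a one-step condition to such an
outcome is the content of Theorem~\ref{thm:main}. Beutner and Finkbeiner~\cite{beutner}
treat infinite-state systems through a game built from a predicate abstraction and a
deterministic safety automaton, and they construct witnesses by simulating a winning
strategy. Hsu et al.~\cite{hsu} use simulations between Kripke structures for formulas
$\forall\exists\square\varphi$. Our proof constructs neither a strategy nor an automaton.

\subsection{Closed Games and Choice Principles}

We claim no novelty for the general principles behind the proof. That a player wins a
closed game by staying in non-losing positions goes back to Gale and
Stewart~\cite{gale}. Building an execution as a limit of finite ones is standard for
forward simulations~\cite{lynch}. It is also well known that DC is equivalent to the
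existence of an infinite branch in every nonempty tree without leaves. Brede and
Herbelin~\cite{brede} present DC as the principle that turns a coinductively ill-founded
tree into one with an infinite branch. Our observation is that, once the universal run is
fixed, the soundness of $\hyco$ is a direct instance of this principle, with nothing left
to verify about the branch.

\section{Conclusion}

We have shown that the soundness of \textsc{HyCo} for $\forall^*\exists^*$ safety
specifications follows from one unfolding of its definition and one application of
dependent choice to finite runs. For arbitrary systems, neither dependent choice nor
safety can be weakened. A natural next step is to port the argument to the Coq development
of~\cite{hyco} and to see how much of the saving remains when traces are represented as
coinductive streams.

\end{document}
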